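# A short proof that naive RCPLD is a constraint qualification for multifold second-order cone and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed constant positive linear dependence condition (RCPLD) was carried over to second-order cone and semidefinite programming in 2020 by Andreani, Haeser, Mito, Ramírez, Santos and Silveira. They showed that it turns Approximate-Karush-Kuhn-Tucker points into Karush-Kuhn-Tucker points, and hence is a constraint qualification. In this note we prove their theorem for both classes at once, by choosing the approximate multipliers whose square roots have the least sum. The argument is self-contained and rests on compactness, Fermat's rule and the strict concavity of the square root.

**Keywords:** Constraint qualifications; Sequential optimality conditions; Conic programming; Concave minimization.

## 1 Introduction

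This note concerns the existence of Lagrange multipliers under constant rank-type constraint qualifications (CQs). Such conditions go back to Janin [10], and were weakened in [13] and then in [6], where RCPLD was introduced for nonlinear programming. Andreani et al. [5] adapted RCPLD to second-order cone programming (SOCP) and semidefinite programming (SDP). Their main result [5, Theorems 5.1 and 6.2] is that RCPLD and the Approximate-Karush-Kuhn-Tucker (AKKT) condition together imply the Karush-Kuhn-Tucker (KKT) conditions. Local minimizers are AKKT points [1, 3, 7], so RCPLD is a CQ.

The proofs in [5] follow the pattern of [6]. A sign-preserving form of Carathéodory's Lemma is applied at every term of the AKKT sequence. This produces a sequence of index sets, which is made constant by the pigeonhole principle. One limit is then taken for bounded multipliers and another for unbounded ones. The same pattern is used for abstract set constraints in [16, Theorem 3.1] and [11, Lemma 2.7], and Carathéodory's Lemma is also used for the later conic conditions of [4]. The elementary proof of Haeser and Santos [9] covers Robinson's CQ, but treats constant rank only for problems with equality constraints alone.

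We keep the general plan of modifying the multipliers and then normalizing them, but we modify them by minimizing $\sum_j\sqrt{\alpha_j}$, where the $\alpha_j$ are the multipliers of the scalar inequalities. If the objective function disappeared in the limit, RCPLD would place a minimizer of this strictly concave function at the midpoint of a feasible segment, which is impossible. This requires no auxiliary lemma, no sequence of index sets and no pigeonhole argument, and the limit is taken only once. We also prove that local minimizers are AKKT points without using projections onto cones, Moreau's decomposition or the differentiability of the squared distance, all of which are used in [9].

The individual devices are known. That minimizers of $\sum_j\alpha_j^r$, $0<r<1$, over a polyhedron in standard form are vertices is familiar from sparse optimization; see, e.g., [8]. The penalty argument and the joint normalization of all multipliers, including that of the objective, go back to McShane [12]. The slack variable version of the penalty appears in [14, proof of Theorem 6.14]. Our contribution is the use of the concave selection for RCPLD, which we have not seen elsewhere.

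Section 2 sets up a reduced problem common to SOCP and SDP, and Section 3 derives its AKKT condition. Section 4 contains the main argument. Sections 5 and 6 translate it into the two statements of [5], and Section 7 concludes.

**Notation:** All spaces are finite-dimensional and Euclidean. We write $J_F(x)$ for the derivative of a mapping $F$ and $J_F(x)^T$ for its adjoint. The dual of a cone $K$ is $K^*:=\{\mu\mid\langle\mu,y\rangle\ge0\ \ \forall y\in K\}$. A vector is *supported on* $J$ when its entries outside $J$ vanish. Families of vectors are indexed, and the empty family counts as linearly independent.

## 2 The RCPLD condition for a reduced conic problem

Near a feasible point $x^*$, both problems studied in [5] take the form

$$
\text{Minimize } f(x),\quad\text{s.t.}\quad h(x)=0,\quad \phi(x)\in\mathbb R^q_+,\quad g(x)\in K. \tag{1}
$$

Here $K$ is a closed convex cone in a space $Y$. The functions $f,h,\phi,g$ take values in $\mathbb R,\mathbb R^p,\mathbb R^q,Y$ and are continuously differentiable near $x^*\in\mathbb R^n$, and $\phi(x^*)=0$.

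Put $F:=(h,\phi,g)$ and $C:=\{0\}\times\mathbb R^q_+\times K$, so that the constraints read $F(x)\in C$. Multipliers are written as

$$z=(\lambda,\alpha,\mu)\in C^*=\mathbb R^p\times\mathbb R^q_+\times K^*.$$

The KKT conditions hold at $x^*$ when some $z\in C^*$ satisfies

$$
\nabla f(x^*)=J_F(x^*)^Tz,\qquad\langle\mu,g(x^*)\rangle=0. \tag{2}
$$

The free multiplier $\lambda$ has the opposite sign in [5], which is immaterial.

**Definition 2.1.** Fix $I\subseteq\{1,\dots,p\}$ such that $\{\nabla h_i(x^*)\}_{i\in I}$ is a basis of the span of $\{\nabla h_i(x^*)\}_{i=1}^p$. The point $x^*$ satisfies *RCPLD* when:

(i) the rank of $\{\nabla h_i(x)\}_{i=1}^p$ is constant near $x^*$;

(ii) for each $J\subseteq\{1,\dots,q\}$, if the system

$$
J_h(x^*)^T\lambda+J_\phi(x^*)^T\alpha+J_g(x^*)^T\mu=0,\qquad\langle\mu,g(x^*)\rangle=0 \tag{3}
$$

has a nonzero solution in $C^*$ with $\lambda$ supported on $I$ and $\alpha$ supported on $J$, then $\{\nabla h_i(x)\}_{i\in I}\cup\{\nabla\phi_j(x)\}_{j\in J}$ is linearly dependent for all $x$ near $x^*$.

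## 3 The Approximate-KKT condition via slack variables

We use the following form of the AKKT condition; compare [2] and [11, Definition 2.2].

**Definition 3.1.** The feasible point $x^*$ satisfies *AKKT* when there are sequences $x^k\to x^*$, $y^k\to g(x^*)$ and $z^k=(\lambda^k,\alpha^k,\mu^k)\in C^*$ with

$$
\nabla f(x^k)-J_F(x^k)^Tz^k\to0,\qquad\langle\mu^k,y^k\rangle\to0. \tag{4}
$$

The next result is known. It is needed only for the last assertion of Theorem 4.1, and we prove it to keep the note self-contained.

**Theorem 3.1.** *If $x^*$ is a local minimizer of (1), then it satisfies AKKT.*

*Proof.* Take a small closed ball $B$ centered at $x^*$ on which $x^*$ is optimal. The function

$$P_k(x,w):=f(x)+\|x-x^*\|^2+\tfrac k2\|F(x)-w\|^2$$

is continuous and coercive on $B\times C$, so it has a minimizer $(x^k,w^k)$ there. From $P_k(x^k,w^k)\le P_k(x^*,F(x^*))=f(x^*)$ we get $F(x^k)-w^k\to0$. Thus every accumulation point $\bar x$ of $\{x^k\}$ is feasible, and $f(\bar x)+\|\bar x-x^*\|^2\le f(x^*)\le f(\bar x)$. Hence $x^k\to x^*$, and the last block $y^k\in K$ of $w^k$ tends to $g(x^*)$.

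Let $z^k:=\nabla_wP_k(x^k,w^k)=k(w^k-F(x^k))$. Since $w^k+C\subseteq C$, minimality in $w$ gives $z^k\in C^*$. Since every positive multiple of $y^k$ lies in $K$, it also gives $\langle\mu^k,y^k\rangle=0$. For large $k$ the point $x^k$ is interior to $B$, and minimality in $x$ gives $\nabla f(x^k)-J_F(x^k)^Tz^k=2(x^*-x^k)\to0$. ∎

## 4 A proof by concave minimization

**Theorem 4.1.** *If $x^*$ satisfies AKKT and RCPLD for (1), then it satisfies the KKT conditions (2). In particular, a local minimizer that satisfies RCPLD is a KKT point.*

*Proof.* Take sequences as in (4), and let $H_k$ be the span of $\{\nabla h_i(x^k)\}_{i=1}^p$. For large $k$, the family $\{\nabla h_i(x^k)\}_{i\in I}$ is linearly independent by continuity, so it is a basis of $H_k$ by (i). Let $\hat\alpha^k$ minimize

$$
S(\alpha):=\sum_{j=1}^q\sqrt{\alpha_j}\qquad\text{over}\qquad A_k:=\{\alpha\in\mathbb R^q_+\mid J_\phi(x^k)^T(\alpha-\alpha^k)\in H_k\}.
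$$

A minimizer exists because $S$ is continuous and coercive, and $A_k$ is closed and contains $\alpha^k$. By the definition of $A_k$, there is $\hat\lambda^k$ supported on $I$ such that $\hat z^k:=(\hat\lambda^k,\hat\alpha^k,\mu^k)$ satisfies $J_F(x^k)^T\hat z^k=J_F(x^k)^Tz^k$. So (4) holds with $\hat z^k$ in place of $z^k$.

Along a subsequence, $(1,\hat z^k)/\|(1,\hat z^k)\|$ converges to a unit vector $(t,z)$, where $t\geq0$, $z=(\lambda,\alpha,\mu)\in C^*$, and $\lambda$ is supported on $I$. Dividing (4) by $\|(1,\hat z^k)\|\ge1$ and taking the limit, we get

$$t\,\nabla f(x^*)=J_F(x^*)^Tz,\qquad\langle\mu,g(x^*)\rangle=0.$$

It suffices to show that $t>0$, since then $z/t$ satisfies (2).

Suppose that $t=0$. Then $z$ is a nonzero solution of (3), so (ii) applies with $J:=\{j\mid\alpha_j>0\}$. Fix a large $k$ in the subsequence. Then $\hat\alpha^k_j>0$ for all $j\in J$, and $\{\nabla h_i(x^k)\}_{i\in I}\cup\{\nabla\phi_j(x^k)\}_{j\in J}$ is linearly dependent. The first part of this family is a basis of $H_k$, so some $\gamma\ne0$ supported on $J$ satisfies $J_\phi(x^k)^T\gamma\in H_k$. After scaling $\gamma$ down, both points $\hat\alpha^k\pm\gamma$ lie in $A_k$. Strict concavity gives

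$$S(\hat\alpha^k+\gamma)+S(\hat\alpha^k-\gamma)<2S(\hat\alpha^k),$$

contradicting the minimality of $\hat\alpha^k$.

The last assertion follows from Theorem 3.1. ∎

## 5 Application to second-order cone programming

Let $K_m:=\{(u_0,\bar u)\in\mathbb R\times\mathbb R^{m-1}\mid u_0\ge\|\bar u\|\}$, with $K_1:=\mathbb R_+$. These cones are self-dual. For continuously differentiable data, consider

$$
\text{Minimize } f(x),\quad\text{s.t.}\quad h(x)=0,\quad g_j(x)\in K_{m_j},\quad j=1,\dots,\ell. \tag{5}
$$

The KKT conditions at a feasible point $x^*$ ask for $\lambda\in\mathbb R^p$ and $\mu_j\in K_{m_j}$ with

$$
\nabla f(x^*)=J_h(x^*)^T\lambda+\sum_{j=1}^\ell J_{g_j}(x^*)^T\mu_j,\qquad\langle\mu_j,g_j(x^*)\rangle=0,\quad j=1,\dots,\ell. \tag{6}
$$

The hypotheses of [5] are stated in terms of the following reduction. Let $I_0$ consist of the indices with $g_j(x^*)=0$, and $I_B$ of those for which $g_j(x^*)$ is a nonzero boundary point of $K_{m_j}$. Define an instance of (1) by

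$$
\phi_j(x):=\tfrac12\big([g_j(x)]_0^2-\|\overline{g_j(x)}\|^2\big)\quad(j\in I_B),\qquad g:=(g_j)_{j\in I_0},\qquad K:=\prod_{j\in I_0}K_{m_j}.
$$

Since $g(x^*)=0$, the second equation in (3) holds automatically, and Definition 2.1 is exactly RCPLD as given in [5, Definition 5.1]. Likewise, one may take $y^k=0$ in (4), which leaves

$$
\nabla f(x^k)-J_h(x^k)^T\lambda^k-\sum_{j\in I_0}J_{g_j}(x^k)^T\mu_j^k-\sum_{j\in I_B}\alpha_j^k\nabla\phi_j(x^k)\to0,
$$

with $x^k\to x^*$, $\mu_j^k\in K_{m_j}$ and $\alpha^k_j\ge0$. This is the AKKT condition used in [5].

**Theorem 5.1** ([5, Theorem 5.1]). *Every feasible point of (5) at which AKKT and RCPLD hold is a KKT point. So is every local minimizer at which RCPLD holds; that is, RCPLD is a CQ.*

*Proof.* Near $x^*$, the blocks outside $I_0\cup I_B$ are feasible and $[g_j(x)]_0>0$ for $j\in I_B$. Hence (5) and (1) have the same feasible points near $x^*$, and in both cases Theorem 4.1 gives $(\lambda,\alpha,\mu)$ satisfying (2).

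For $j\in I_B$, the vector $u_j:=([g_j(x^*)]_0,-\overline{g_j(x^*)})$ lies in $K_{m_j}$, is orthogonal to $g_j(x^*)$, and satisfies $\nabla\phi_j(x^*)=J_{g_j}(x^*)^Tu_j$. Setting $\mu_j:=\alpha_ju_j$ for $j\in I_B$ and $\mu_j:=0$ for $j\notin I_0\cup I_B$ turns (2) into (6). ∎

The next example shows that the conic Carathéodory Lemma is itself a consequence of Theorem 5.1. Any self-contained proof must therefore do the work of that lemma somewhere. In ours, the minimization of $S$ does it.

**Example 5.1.** Let $v$ be a nonnegative combination of $b_1,\dots,b_q\in\mathbb R^n$. Minimize $s$ over $(x,s)\in\mathbb R^n\times\mathbb R$ subject to

$$-v^Tx-s^2\in K_1,\qquad\big(1+\tfrac12b_j^Tx,\ 1-\tfrac12b_j^Tx\big)\in K_2,\quad j=1,\dots,q.$$

The last $q$ constraints say that $\phi_j(x,s)=b_j^Tx\ge0$. Feasibility thus forces $v^Tx\ge0$ and $s=0$, so the origin is a minimizer. It is not a KKT point, because all constraints have zero derivative in $s$ there. Hence RCPLD fails at the origin: there are a linearly independent family $\{b_j\}_{j\in J}$ and scalars $\alpha_j,\mu\ge0$, not all zero, with $\sum_{j\in J}\alpha_jb_j=\mu v$. Independence forces $\mu>0$, so $v$ is a nonnegative combination of linearly independent vectors $b_j$.

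## 6 Application to semidefinite programming

Let $\mathbb S^m_+$ be the cone of positive semidefinite symmetric $m\times m$ matrices, which is self-dual for the trace inner product. For continuously differentiable data, consider

$$
\text{Minimize } f(x),\quad\text{s.t.}\quad h(x)=0,\quad g_j(x)\in\mathbb S^{m_j}_+,\quad j=1,\dots,\ell. \tag{7}
$$

Its KKT conditions are (6) with $\mu_j\in\mathbb S^{m_j}_+$. Given a feasible point $x^*$, let $I_R$ and $I_N$ consist of the indices for which zero is, respectively, a simple and a multiple eigenvalue of $g_j(x^*)$. Writing $\sigma_{\min}$ for the smallest eigenvalue, define an instance of (1) by

$$
\phi_j(x):=\sigma_{\min}(g_j(x))\quad(j\in I_R),\qquad g:=(g_j)_{j\in I_N},\qquad K:=\prod_{j\in I_N}\mathbb S^{m_j}_+.
$$

The definitions in [5] rely on a standard fact about simple eigenvalues (see, e.g., [15]). For $j\in I_R$, the function $\phi_j$ is continuously differentiable near $x^*$, and $\nabla\phi_j(x^*)=J_{g_j}(x^*)^T(\nu_j\nu_j^T)$, where $\nu_j$ is a unit vector in the kernel of $g_j(x^*)$. The hypotheses of [5] imply ours, as we now check.

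**Remark 6.1.** a) RCPLD in [5, Definition 6.3] is Definition 2.1 with two restrictions on the solutions of (3) removed: $\lambda$ need not be supported on $I$, and $\langle\mu,g(x^*)\rangle=0$ is not imposed. It therefore demands linear dependence for at least the same sets $J$, and implies Definition 2.1.

b) AKKT in [5, Theorem 6.1] consists of the first limit in (4) and the following requirement. For each $j\in I_N$ there are orthonormal spectral decompositions

$$g_j(x^*)=\sum_i\sigma_i\,e_ie_i^T,\qquad\mu_j^k=\sum_i\tau_i^k\,e_i^k(e_i^k)^T,$$

such that $e_i^k\to e_i$ for all $i$, and $\tau_i^k\to0$ whenever $\sigma_i>0$. The matrices $y_j^k:=\sum_i\sigma_i\,e_i^k(e_i^k)^T$ then tend to $g_j(x^*)$, and $\langle\mu_j^k,y_j^k\rangle=\sum_i\sigma_i\tau_i^k\to0$. So Definition 3.1 holds.

The next statement therefore contains [5, Theorem 6.2].

**Theorem 6.1.** *Every feasible point of (7) at which AKKT and RCPLD hold is a KKT point. So is every local minimizer at which RCPLD holds; that is, RCPLD is a CQ.*

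*Proof.* The blocks outside $I_R\cup I_N$ remain positive definite near $x^*$, so (7) and (1) have the same feasible points there. In both cases Theorem 4.1 gives (2). Set $\mu_j:=\alpha_j\nu_j\nu_j^T$ for $j\in I_R$ and $\mu_j:=0$ for $j\notin I_R\cup I_N$. Then the first equation of (6) holds, and so does complementarity for $j\notin I_N$. For $j\in I_N$, the numbers $\langle\mu_j,g_j(x^*)\rangle$ are nonnegative and sum to zero by (2), so each of them vanishes. ∎

## 7 Conclusion

Both forms of the main theorem of [5] follow from one concave minimization and one passage to the limit, with a penalty argument supplying the AKKT sequence at a local minimizer. The proof uses nothing about $K$ except that it is a closed convex cone. The structure of second-order and semidefinite cones enters only in rewriting the problem as (1) and reading off its multipliers. The condition remains naive in the sense of [5], since the multiplier of the irreducible block $g(x)\in K$ is never modified.
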